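# A Short Proof of the Large Deviations of the Non-overlapping Probability in Hard-sphere Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the probability that no two spheres overlap when their centers form a Poisson process of intensity $\lambda$ on the $d$-dimensional unit cube or torus, and their radii are i.i.d. copies of $R/\lambda^\eta$ for a bounded, strictly positive random variable $R$. Moka, Juneja and Mandjes described its behavior as $\lambda\to\infty$ for every $\eta>0$, using importance sampling together with concentration and correlation inequalities. We give a short, self-contained proof of their entire theorem. The main step is a recursive inequality that needs only independence and the union bound. Averaged over the Poisson number of spheres, it gives matching upper and lower bounds for all $\eta d>1$ at once. A volume bound and subadditivity complete the range $\eta d\le 1$. For the torus, the exact asymptotics that they obtain for $5/3<\eta d<2$ follow for all $\eta d>3/2$.

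## 1 Introduction

A hard-sphere model is a Poisson collection of spheres conditioned to be pairwise disjoint. The probability $\mathcal P(\lambda)$ of the conditioning event is the normalizing constant of the model. It is also the success probability of one round of naive acceptance-rejection sampling. Theorem 1 of Moka, Juneja and Mandjes [7] describes $\mathcal P(\lambda)$ as the intensity grows and the radii shrink, and it underlies their comparison of perfect sampling algorithms. This paper gives an elementary proof of that theorem.

**Literature Review:** The only proof of the full theorem known to us is that of [7, Appendix A.1]. For $\eta d>1$, it fixes the number of spheres and changes the measure so that each sphere avoids its predecessors. The likelihood ratio is bounded below by a series expansion and Jensen's inequality. It is bounded above using the order statistics of the radii, a binomial domination and Hoeffding's inequality for U-statistics. Chernoff bounds then restore the Poisson number of spheres. The range $\eta d\le1$ also calls on the FKG inequality and Cramér's bound.

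General tools offer other routes to the range $\eta d>1$. In discrete product spaces, the probability that none of several increasing events occurs is bounded below by Harris's inequality [3] and above by Janson's inequality [5, 4]. Boppana and Spencer [1] gave a short proof of the latter, which itself relies on Harris's inequality; see also [10]. For repulsive gases, Lieb [6] and Penrose [8] derived alternating bounds on correlation functions and the pressure. Perkins [9] used sequential insertion and inclusion-exclusion for a fixed number of equal spheres on the torus at low density.

Our Lemma 1 is a Poisson analogue of the Harris–Janson bounds and a low-order bound of Lieb–Penrose type. We do not regard the inequality, or the exponent $3/2$ that comes with it, as new. Bounding a logarithmic derivative is also the strategy of [4], and subtracting the cases in which a second overlap interferes is familiar from [1]. For $\eta d\le 1$, the packing and subdivision ideas already appear in [7]. Subdivision, and the comparison of a box with a torus, are classical [11, 2].

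**Our Contributions:** What we add is a direct derivation of the whole theorem, which invokes none of the results above.

- One computation with i.i.d. spheres (Lemma 1) gives both bounds, for both models and any bounded radius distribution, throughout $\eta d>1$. Unlike the Harris–Janson route, it needs no correlation inequality and no passage from discrete to continuous space. It also needs no change of measure, concentration inequality or hierarchy of correlation functions.

- One application of Markov's inequality (Lemma 2) gives both the decay rate for $\eta d<1$ and the explicit upper bound for constant radii at $\eta d=1$.

**Organization:** Section 2 defines the models, and Section 3 states the theorem and compares it with the statement in [7]. Section 4 concludes. Complete proofs are in Appendix A.

## 2 Hard-sphere Models

**Notation:** Fix an integer $d\ge1$, constants $\eta,r>0$, and a random variable $R$ with $0<R\le r$ almost surely. Let $\gamma$ be the volume of the unit ball in $\mathbb R^d$, and put $m_1:=\mathbb E[(R+\widehat R)^d]$, where $\widehat R$ is an independent copy of $R$. We write $\mathrm{Poi}(t)$ for the Poisson distribution with mean $t$.

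**Models:** Take a $\mathrm{Poi}(\lambda)$ number of i.i.d. spheres. Each has a center uniform on $[0,1]^d$ and, independently, a radius distributed as $R/\lambda^\eta$. Two spheres *overlap* if the distance between their centers is less than the sum of their radii.

- In the **Euclidean-hard-sphere model**, the distance is Euclidean.
- In the **torus-hard-sphere model**, it is the distance on $\mathbb R^d/\mathbb Z^d$.

In either model, the *non-overlapping probability* $\mathcal P(\lambda)$ is the probability that no two spheres overlap.

## 3 Large Deviations of the Non-overlapping Probability

The following result is proved in Appendix A.1.

**Theorem 1.** *Under the assumptions of Section 2, statements (i)–(iii) hold for both models.*

*(i) If $\eta d>1$, then*
$$\lim_{\lambda\to\infty}\frac{1}{\lambda^{2-\eta d}}\log\mathcal P(\lambda)=-\frac{\gamma m_1}{2}.$$
*In particular, $\mathcal P(\lambda)\to1$ if $\eta d>2$, and $\mathcal P(\lambda)\to\exp(-\gamma m_1/2)$ if $\eta d=2$.*

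*(ii) If $0<\eta d<1$, then $\lim_{\lambda\to\infty}\lambda^{-1}\log\mathcal P(\lambda)=-1$.*

*(iii) If $\eta d=1$, then $\delta:=\lim_{\lambda\to\infty}\lambda^{-1}\log\mathcal P(\lambda)$ exists, is the same for both models, and satisfies*
$$-\min\Big(1,\frac{\gamma m_1}{2}\Big)\le\delta<0.$$
*In particular, $\delta$ tends to $0$ from below as $\gamma m_1\to0$. If $R\equiv r$ and $\gamma r^d>1$, then*
$$\delta\le-\frac12\Big(1-\frac1{\gamma r^d}\Big)^2.$$

*(iv) For the torus-hard-sphere model with $\eta d>3/2$,*
$$\lim_{\lambda\to\infty}\mathcal P(\lambda)\exp\Big(\frac{\gamma m_1}{2}\lambda^{2-\eta d}\Big)=1.$$

**Remark 1** (Comparison with [7]). Theorem 1 contains every assertion of [7, Theorem 1]. There, (iv) is stated for $5/3<\eta d<2$. The last bound in (iii) is stated with $\gamma'$ in place of $\gamma$, where $\gamma'=\gamma$ for the torus and $\gamma'=\gamma/2^d$ for the Euclidean model. Since $\gamma'\le\gamma$, our hypothesis is weaker and our bound is at least as strong.

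**Remark 2** (Why the proof is short). Let $p_n$ be the probability that $n$ spheres do not overlap. Union bounds control $p_n-p_{n+1}$ in terms of $p_{n-1}$ and $p_{n-2}$. For fixed $n$, one would then have to compare these with $p_n$. Under a $\mathrm{Poi}(t)$ average no comparison is needed, because $np_{n-1}$ and $n(n-1)p_{n-2}$ have exactly $t$ and $t^2$ times the mean of $p_n$.

## 4 Conclusion

We reproved the large deviations theorem of [7] for bounded, strictly positive radii from a recursive inequality, a volume bound and subadditivity. The recursive inequality uses no geometry, so it applies equally to other i.i.d. objects with a symmetric overlap relation. As in [7], the constant $\delta$ at $\eta d=1$ is shown to exist and is bounded, but is not evaluated.

## Appendix A Proofs

Multiply all lengths by $L:=\lambda^\eta$, and take $\lambda$ large enough that $L>4r$. The centers are now uniform on $[0,L]^d$, and the radii are distributed as $R$. Let $S_0,S_1,\dots$ be i.i.d. spheres of this kind, and define
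$$q:=\mathbb P(S_0\text{ overlaps }S_1),\qquad \beta:=\frac{\gamma(2r)^d}{L^d}.$$

Given the center $x$ of $S_0$ and the radii $a,a'$ of $S_0,S_1$, these two spheres overlap with probability at most $\gamma(a+a')^d/L^d$. Equality holds on the torus, and it holds in the Euclidean model whenever $x\in[2r,L-2r]^d$. Hence, given $S_0$, the probability that $S_1$ overlaps it is at most $\beta$, and
$$\Big(1-\frac{4r}{L}\Big)^d\,\frac{\gamma m_1}{L^d}\le q\le\frac{\gamma m_1}{L^d},\tag{1}$$
with equality on the right for the torus.

**Lemma 1** (Adding one sphere). *In both models,*
$$\frac{q\lambda^2}{2}\Big(1-\frac43\beta\lambda\Big)\le-\log\mathcal P(\lambda)\le\frac{q\lambda^2}{2}.\tag{2}$$

*Proof.* Let $p_n$ be the probability that no two of $S_1,\dots,S_n$ overlap, so that $p_0=p_1=1$. Then $p_n-p_{n+1}$ is the probability of the event $C$ that no two of $S_1,\dots,S_n$ overlap but $S_0$ overlaps one of them. We claim that
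$$nq\,p_{n-1}-2\beta q\,n(n-1)\,p_{n-2}\;\le\;p_n-p_{n+1}\;\le\;nq\,p_{n-1},\qquad n\ge0,\tag{3}$$
where terms with a negative index are zero. The case $n=0$ is trivial, so let $n\ge1$ and consider only $S_0,\dots,S_n$.

**Upper Bound:** For $1\le i\le n$, let $B_i$ be the event that $S_0$ overlaps $S_i$ and no two of the other $n-1$ spheres overlap. By independence, $\mathbb P(B_i)=q\,p_{n-1}$. Since $C\subseteq\bigcup_iB_i$, the upper bound follows.

**Lower Bound:** Let $B_i'\subseteq B_i$ be the event that $\{S_0,S_i\}$ is the only overlapping pair. The events $B_i'$ are disjoint and contained in $C$. On $B_i\setminus B_i'$ there is an index $j\notin\{0,i\}$ such that $S_0$ overlaps $S_i$, the sphere $S_j$ overlaps one of these two, and no two of the remaining $n-2$ spheres overlap. For each of the $n-1$ choices of $j$, this has probability at most $q\cdot2\beta\cdot p_{n-2}$, by independence. Thus
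$$\mathbb P(B_i')\ge q\,p_{n-1}-2\beta q\,(n-1)\,p_{n-2},$$
and summing over $i$ proves (3).

Now keep $L$ fixed, and for $t\ge0$ put
$$f(t):=e^{-t}\sum_{n\ge0}p_n\frac{t^n}{n!}.$$
Then $f>0$, $f(0)=1$ and $f(\lambda)=\mathcal P(\lambda)$. Since $0\le p_n\le1$, we may differentiate term by term:
$$-f'(t)=e^{-t}\sum_{n\ge0}(p_n-p_{n+1})\frac{t^n}{n!}.$$
Multiplying (3) by $e^{-t}t^n/n!$ and summing over $n$ therefore gives
$$(qt-2\beta q\,t^2)\,f(t)\le-f'(t)\le qt\,f(t).$$
Divide by $f(t)$ and integrate over $[0,\lambda]$ to obtain (2). $\square$

**Lemma 2** (Volume bound). *In both models, for all $\epsilon>0$ and $0<s<1$,*
$$\log\mathcal P(\lambda)\le\frac{(L+2r)^d}{\gamma\epsilon^d}\log\frac1s-\lambda(1-s)\,\mathbb P(R\ge\epsilon).\tag{4}$$

*Proof.* The number $M$ of spheres with radius at least $\epsilon$ is Poisson with mean $\lambda\mathbb P(R\ge\epsilon)$. The torus distance never exceeds the Euclidean distance. So in either model, a non-overlapping configuration gives disjoint open Euclidean balls inside $[-r,L+r]^d$. Comparing volumes yields $M\le K:=(L+2r)^d/(\gamma\epsilon^d)$. Hence
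$$\mathcal P(\lambda)\le\mathbb P(M\le K)\le\mathbb E\big[s^{M-K}\big]=s^{-K}\exp\big(-\lambda(1-s)\mathbb P(R\ge\epsilon)\big).\qquad\square$$

### A.1 Proof of Theorem 1

**Case: $\eta d>1$.** Here $\beta\lambda=O(\lambda^{1-\eta d})\to0$. By (1), the ratio of $q\lambda^2$ to $\gamma m_1\lambda^{2-\eta d}$ tends to $1$. So (2) gives (i). On the torus this ratio equals $1$, and (2) reads
$$0\le\log\mathcal P(\lambda)+\frac{\gamma m_1}{2}\lambda^{2-\eta d}\le\frac23\beta q\lambda^3=O(\lambda^{3-2\eta d}),$$
which gives (iv).

**Case: $0<\eta d<1$.** The empty configuration shows that $\mathcal P(\lambda)\ge e^{-\lambda}$. Since $(L+2r)^d=o(\lambda)$, (4) gives
$$\limsup_{\lambda\to\infty}\frac1\lambda\log\mathcal P(\lambda)\le-(1-s)\,\mathbb P(R\ge\epsilon).$$
As $R>0$, the right side tends to $-1$ when $s,\epsilon\to0$. This proves (ii).

**Case: $\eta d=1$.** Now $L^d=\lambda$, so the centers form a Poisson process of unit intensity. For $\ell>0$, let $F(\ell)$ be the Euclidean non-overlapping probability for unit intensity on $[0,\ell]^d$, with radii distributed as $R$. Then $e^{-\ell^d}\le F(\ell)<1$, because the empty configuration is allowed and two spheres overlap with positive probability.

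The cube $[0,L]^d$ contains $\lfloor L/\ell\rfloor^d$ cubes of side $\ell$ with disjoint interiors, and these carry independent configurations. Therefore
$$F(L)\le F(\ell)^{\lfloor L/\ell\rfloor^d},$$
and so $\limsup_{L\to\infty}L^{-d}\log F(L)\le\ell^{-d}\log F(\ell)$ for every $\ell$. It follows that
$$\lim_{L\to\infty}L^{-d}\log F(L)=\inf_{\ell>0}\ell^{-d}\log F(\ell)=:\delta\in[-1,0).$$

In the Euclidean model, $\mathcal P(\lambda)=F(L)$. On the torus, spheres centered in $[0,L-2r]^d$ cannot overlap across the boundary. Requiring all centers to lie there gives the first inequality in
$$e^{-(L^d-(L-2r)^d)}F(L-2r)\le\mathcal P(\lambda)\le F(L).$$
The second holds because a Euclidean overlap is also a torus overlap. Hence $\lambda^{-1}\log\mathcal P(\lambda)\to\delta$ in both models.

By (1) and (2), $-\log\mathcal P(\lambda)\le\gamma m_1\lambda/2$, so $\delta\ge-\gamma m_1/2$. Finally, suppose that $R\equiv r$ and $u:=1/(\gamma r^d)<1$. Take $\epsilon=r$ and $s=u$ in (4), divide by $\lambda$ and let $\lambda\to\infty$:
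$$\delta\le u\log\frac1u-(1-u)=\int_u^1\log v\,dv\le\int_u^1(v-1)\,dv=-\frac{(1-u)^2}{2}.$$
This proves (iii). $\square$
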